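# Genericity in Linear Conic Programming by Elementary Volume Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear conic programs over a fixed pointed, full-dimensional, closed convex cone in $\mathbb R^m$, with a fixed constraint subspace. For almost all data for which the primal and the dual are both feasible, the optimal solutions exist and are unique, nondegenerate, and strictly complementary. Dür, Jargalsaikhan, and Still obtained this theorem by completing work of Pataki and Tunçel, which rests on a deep theorem of Larman about convex bodies. We give a short direct proof. It needs neither Larman's theorem nor any theorem on differentiation almost everywhere. Its main step is that a certain piecewise translation is injective and therefore preserves volume. We also give short proofs that Slater's condition is generic and that, for semidefinite programs, the three properties are generically stable.

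**Keywords:** conic optimization • generic properties • Slater's condition • strict complementarity • nondegeneracy • Moreau decomposition

## 1. Introduction

Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone that is pointed and has interior points. Its dual $\mathcal K^*=\{Y\mid\langle X,Y\rangle\ge0\text{ for all }X\in\mathcal K\}$ has the same properties. Data $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^m$, $c\in\mathbb R^n$ define the conic programs

$$\max\ c^Tx\quad\text{s.t. } X:=B-Ax\in\mathcal K,\tag{P}$$

$$\min\ \langle B,Y\rangle\quad\text{s.t. } A^TY=c,\ \ Y\in\mathcal K^*.\tag{D}$$

We use the terminology of Dür et al. [5]. A subset of a set of instances is *weakly generic* if its complement in that set is null, i.e., has Lebesgue measure zero. It is *generic* if it is also relatively open.

The central result for general cones is [5, Theorem 5]: for a fixed constraint subspace, almost every instance that is primal and dual feasible has unique, nondegenerate, strictly complementary optimal solutions. The purpose of this paper is to prove it, as Theorem 2 below, by elementary means.

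For semidefinite programming (SDP), results of this kind go back to Alizadeh et al. [1]. Pataki and Tunçel [9] treated general cones, for instances without duality gap. Dür et al. [5] removed this restriction by showing that Slater's condition is generic. Their proof of the theorem has three separate parts:

- Slater's condition comes from Lebesgue's density theorem and a separation argument.
- Uniqueness comes from the differentiability almost everywhere of the optimal value function.
- Strict complementarity comes from [9], and hence from Larman's theorem [6]. This says that the relative boundaries of the proper faces of a convex body in $\mathbb R^d$ together have $(d-1)$-dimensional Hausdorff measure zero.

The third part carries the real difficulty. The short treatment of general convex functions by Drusvyatskiy and Lewis [4] also cites both Larman's and Rademacher's theorems.

Our proof replaces the last two parts by one volume estimate, Lemma 2, which follows from adding two inequalities. The estimate shows that, for almost all data, *every* complementary pair of optimal solutions is strictly complementary. Uniqueness and nondegeneracy then follow because a pointed cone contains no line.

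Two ideas are borrowed. The first is to parametrize complementary pairs in the manner of Minty [7] and Moreau [8], and to carry a null set into the data space by a Lipschitz map. This device appears in [4, Section 3.2], and the map we use is of the same type as Robinson's normal map [10]. The second is to move points along faces and to control volume through an approximation with finitely many targets. This is the idea of the cone approximation method of Bianchini and Gloyer [2], which Caravenna and Daneri [3] developed for the faces of a convex function. Bianchini and Daneri [13, Section 5] use it to prove that end points are negligible. That theory sorts the faces by dimension, decomposes them into special families, and estimates Hausdorff measures of sections. Our contribution is a version in which these steps are unnecessary. It uses only translations and Lebesgue measure in $\mathbb R^m$, and it treats faces of all dimensions together.

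Section 2 fixes notation and lists the textbook facts we need. Section 3 treats Slater's condition, and Section 4 proves the main theorem. Section 5 adds short proofs of the stability results [5, Theorems 7 and 10].

## 2. Preliminaries

**Self-dual formulation:** For a linear subspace $\mathcal L\subset\mathbb R^m$ and $B,C\in\mathbb R^m$, consider

$$\max\ \langle C,B-X\rangle\quad\text{s.t. }X\in(B+\mathcal L)\cap\mathcal K,\tag{P$_0$}$$

$$\min\ \langle B,Y\rangle\quad\text{s.t. }Y\in(C+\mathcal L^\perp)\cap\mathcal K^*.\tag{D$_0$}$$

These are (P) and (D) when $\mathcal L=\operatorname{im}A$ and $c=A^TC$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and define the surjective linear map

$$\Lambda:\mathbb R^{2m}\to\mathbb R^m,\qquad \Lambda(B,C):=(I-\Pi)B+\Pi C.$$

For $(X,Y)\in\mathcal K\times\mathcal K^*$ we have

$$X\text{ and }Y\text{ are both feasible}\iff\Lambda(X,Y)=\Lambda(B,C).\tag{1}$$

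We call $(X,Y)\in\mathcal K\times\mathcal K^*$ *complementary* if $\langle X,Y\rangle=0$. A feasible complementary pair is a *solution pair*. Feasible $X,Y$ satisfy $\langle X-B,Y-C\rangle=0$, so their duality gap is

$$\langle B,Y\rangle-\langle C,B-X\rangle=\langle X,Y\rangle\ge0.$$

Hence, if a solution pair exists, the solution pairs are exactly the pairs of optimal solutions.

The complementary faces of $X\in\mathcal K$ and $Y\in\mathcal K^*$ are the closed convex cones

$$\mathrm J^\triangle(X):=\mathcal K^*\cap X^\perp,\qquad \mathrm G^\triangle(Y):=\mathcal K\cap Y^\perp.$$

**Definition 1.** (a) The primal satisfies *Slater's condition* if it has a feasible $X\in\operatorname{int}\mathcal K$. The dual satisfies it if it has a feasible $Y\in\operatorname{int}\mathcal K^*$.

(b) A feasible $X$ is *nondegenerate* if $\operatorname{span}\mathrm J^\triangle(X)\cap\mathcal L^\perp=\{0\}$. A feasible $Y$ is *nondegenerate* if $\operatorname{span}\mathrm G^\triangle(Y)\cap\mathcal L=\{0\}$.

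(c) A complementary pair is *strictly complementary* if

$$Y\in\operatorname{rint}\mathrm J^\triangle(X)\quad\text{and}\quad X\in\operatorname{rint}\mathrm G^\triangle(Y).\tag{2}$$

The two conditions in (2) are conditions (8) and (10) of [5]. They are not equivalent for general cones, and we require both.

**Standard facts:** We write $\mu$ for Lebesgue measure and $\mathcal B_\rho$ for the closed ball of radius $\rho$ about the origin. Besides the basic properties of $\mu$, we use the following.

**(F1)** A nonempty convex set $S$ has nonempty relative interior. If $p\in\operatorname{rint}S$, $q\in\operatorname{cl}S$, and $0\le t<1$, then $(1-t)p+tq\in\operatorname{rint}S$ [11, Theorems 6.1 and 6.2]. In particular, $\operatorname{rint}S$ is dense in $S$, and $F+\operatorname{rint}F\subset\operatorname{rint}F$ for a convex cone $F$.

**(F2)** If both programs satisfy Slater's condition, then a solution pair exists. This is the usual conic duality theorem. It is [11, Theorem 31.4] for the function equal to $\langle C,X-B\rangle$ on $B+\mathcal L$ and to $+\infty$ elsewhere.

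**(F3)** A Lipschitz map $\mathbb R^m\to\mathbb R^m$ sends null sets to null sets. The preimage of a null set under a surjective linear map is null.

**(F4)** Every $Z\in\mathbb R^m$ equals $Y-X$ for a complementary pair $(X,Y)$, where $Y$ is the point of $\mathcal K^*$ nearest to $Z$ (Moreau [8]).

Any two complementary pairs satisfy

$$\langle X-X',Y-Y'\rangle=-\langle X,Y'\rangle-\langle X',Y\rangle\le0.\tag{3}$$

For $Z=Y-X$ and $Z'=Y'-X'$, this gives $\|X-X'\|^2+\|Y-Y'\|^2\le\|Z-Z'\|^2$. So the pair in (F4) is unique and is a Lipschitz function of $Z$. We denote it by $(X(Z),Y(Z))$. Uniqueness also gives

$$X(Z+V)=X(Z),\qquad Y(Z+V)=Y(Z)+V\qquad\text{for all }V\in\mathrm J^\triangle(X(Z)).\tag{4}$$

## 3. Genericity of Slater's Condition

We begin with a classical fact and its folklore proof by scaling.

**Lemma 1.** *The boundary of a convex set $U\subset\mathbb R^s$ is null.*

**Proof.** If $\operatorname{int}U=\emptyset$, then $\operatorname{cl}U$ lies in a hyperplane. Otherwise we may assume $0\in\operatorname{int}U$. For $0<t<1$, (F1) gives $t(\operatorname{cl}U\cap\mathcal B_\rho)\subset\operatorname{int}U\cap\mathcal B_\rho$. Hence

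$$t^s\mu(\operatorname{cl}U\cap\mathcal B_\rho)\le\mu(\operatorname{int}U\cap\mathcal B_\rho).$$

Letting $t\uparrow1$ shows that $\operatorname{bd}U\cap\mathcal B_\rho$ is null for every $\rho$. □

The next result is [5, Theorem 1]. Applying the lemma to the set of *strictly* feasible data removes the need for a separation argument.

**Theorem 1.** *Fix $A\in\mathbb R^{m\times n}$. For all $c$ in a generic subset of $\mathbb R^n$, program* (D) *is either infeasible or satisfies Slater's condition. The same holds for* (P) *and all $B$ in a generic subset of $\mathbb R^m$.*

**Proof.** Program (D) satisfies Slater's condition exactly when $c$ lies in the convex set $U:=A^T(\operatorname{int}\mathcal K^*)$. If (D) is feasible, then $c\in A^T\mathcal K^*\subset\operatorname{cl}U$. So the alternative holds outside the closed null set $\operatorname{bd}U$. For (P), use $U:=\operatorname{int}\mathcal K+\operatorname{im}A$. □

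**Corollary 1.** *Fix $\mathcal L$. There is a null set $N_0\subset\mathbb R^m$ with the following property. If $\Lambda(B,C)\notin N_0$ and* (P$_0$), (D$_0$) *are both feasible, then both satisfy Slater's condition and a solution pair exists.*

**Proof.** Let $U:=\Lambda(\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K^*)$ and $N_0:=\operatorname{bd}U$. By (1), feasibility gives $\Lambda(B,C)\in\operatorname{cl}U\setminus N_0\subset U$. Now apply (1) again, and then (F2). □

## 4. Weak Genericity of Strict Complementarity, Nondegeneracy, and Uniqueness

### 4.1. Analysis of Strict Complementarity

This subsection concerns only the cone, and not the data of the programs. We first show that moving the points of a set along their complementary faces cannot decrease its volume.

**Lemma 2.** *Let $E\subset\mathbb R^m$ and $D\subset\mathcal K^*$ be compact, and suppose that $D$ meets $\mathrm J^\triangle(X(Z))$ for every $Z\in E$. Then*

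$$E':=\{Z+V\mid Z\in E,\ V\in D\cap\mathrm J^\triangle(X(Z))\}$$

*is compact, and $\mu(E')\ge\mu(E)$.*

**Proof.** We may assume $E\ne\emptyset$. For $\varepsilon\ge0$ put

$$E^\varepsilon:=\{Z+V\mid Z\in E,\ V\in D,\ \langle X(Z),V\rangle\le\varepsilon\}.$$

Since $E\times D$ is compact, these sets are compact and decrease to $E^0=E'$ as $\varepsilon\downarrow0$. It therefore suffices to prove $\mu(E^\varepsilon)\ge\mu(E)$ for each $\varepsilon>0$.

The open sets $\{Z\mid\langle X(Z),V\rangle<\varepsilon\}$, $V\in D$, cover $E$. Choose $V_1,\dots,V_\ell\in D$ that give a finite subcover. For $X\in\mathcal K$, let $v(X)$ be the first vector in this list that minimizes $\langle X,V_i\rangle$. Then

$$T(Z):=Z+v(X(Z))$$

maps $E$ into $E^\varepsilon$. By the minimality of $v(X)$ and of $v(X')$,

$$\langle X-X',v(X)-v(X')\rangle\le0\qquad\text{for all }X,X'\in\mathcal K.\tag{5}$$

The map $T$ is injective. Indeed, suppose $T(Z)=T(Z')$, and write $Z=Y-X$ and $Z'=Y'-X'$ as in (F4). Then $X-X'=(Y-Y')+(v(X)-v(X'))$. Adding (3) and (5) gives $\|X-X'\|^2\le0$. Thus $X=X'$, so $v(X)=v(X')$ and $Z=Z'$.

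Finally, $E$ splits into finitely many Borel sets on each of which $v(X(Z))$ is constant. The map $T$ translates each of these sets, and by injectivity the translates are disjoint. Hence $\mu(E)=\mu(T(E))\le\mu(E^\varepsilon)$. □

**Lemma 3.** *The set $N:=\{Z\in\mathbb R^m\mid (X(Z),Y(Z))\text{ is not strictly complementary}\}$ is null.*

**Proof.** Exchanging $\mathcal K$ with $\mathcal K^*$ and $Z$ with $-Z$ exchanges the two conditions in (2). So it suffices to treat the first.

Let $\rho$ be a positive integer. Let $D$ be a nonempty intersection of $\mathcal K^*$ with a closed ball of rational center and radius, and choose $r$ with $D\subset\mathcal B_r$. For $t>0$ define the compact sets

$$E:=\{Z\in\mathcal B_\rho\mid D\cap\mathrm J^\triangle(X(Z))\ne\emptyset\},$$

$$E_t:=\{Z+tV\mid Z\in E,\ V\in D\cap\mathrm J^\triangle(X(Z))\}.$$

Lemma 2, applied to $E$ and $tD$, gives $\mu(E_t)\ge\mu(E)$. By (4) we have $E_t\cap\mathcal B_\rho\subset E$. Therefore

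$$\mu(E\setminus E_t)\le\mu(E_t\setminus E)\le\mu(\mathcal B_{\rho+tr}\setminus\mathcal B_\rho)\longrightarrow0\qquad(t\downarrow0).$$

So $N_{D,\rho}:=E\setminus\bigcup_{t>0}E_t$ is null. There are only countably many pairs $(D,\rho)$.

Now let $Z$ satisfy $Y(Z)\notin\operatorname{rint}F$, where $F:=\mathrm J^\triangle(X(Z))$. Choose $\rho\ge\|Z\|$. A sufficiently small rational ball containing a given point of $\operatorname{rint}F$ yields a set $D$ with $\emptyset\ne D\cap F\subset\operatorname{rint}F$. For this choice, $Z\in E$.

Suppose that $Z\in E_t$ for some $t>0$, say $Z=Z'+tV$ with $V\in D\cap\mathrm J^\triangle(X(Z'))$. By (4), $X(Z')=X(Z)$. Hence $V\in\operatorname{rint}F$, and

$$Y(Z)=Y(Z')+tV\in F+\operatorname{rint}F\subset\operatorname{rint}F,$$

a contradiction. Thus $Z\in N_{D,\rho}$. □

**Remark 1.** The statement of Lemma 3 is a known consequence of Larman's theorem. It follows from [4, Theorem 3.3], applied to the sum of $\frac12\|\cdot\|^2$ and the indicator function of $-\mathcal K$ or $-\mathcal K^*$. What we add is the direct proof.

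### 4.2. Nondegeneracy and Uniqueness

No further volume estimate is needed for the other two properties.

**Lemma 4.** *Suppose that* (P$_0$), (D$_0$) *have a solution pair and that all their solution pairs are strictly complementary. Then both optimal solutions are unique and nondegenerate.*

**Proof.** Let $(X,Y)$ be a solution pair and put $F:=\mathrm J^\triangle(X)$. Suppose $0\ne W\in\operatorname{span}F\cap\mathcal L^\perp$. The line $Y+\mathbb RW$ lies in $\operatorname{span}F$ and meets the closed set $F$. It is not contained in $F$, because $\mathcal K^*$ is pointed. So it contains a point $Y'\in F\setminus\operatorname{rint}F$. Since $W\in\mathcal L^\perp$, the point $Y'$ is feasible. Then $(X,Y')$ is a solution pair that violates (2), a contradiction. Thus $X$ is nondegenerate.

Uniqueness follows in the usual way (cf. [9]). If $Y''$ is dual optimal, then $Y''\in F$, so $Y''-Y\in\operatorname{span}F\cap\mathcal L^\perp=\{0\}$. Exchanging the roles of the two programs shows that $Y$ is nondegenerate and $X$ is unique. □

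We can now prove [5, Theorem 5].

**Theorem 2.** *Let $\mathcal K\subset\mathbb R^m$ be a pointed, full-dimensional, closed convex cone, and let $\mathcal L\subset\mathbb R^m$ be any linear subspace. For almost all $(B,C)\in\mathbb R^{2m}$, if* (P$_0$) *and* (D$_0$) *are both feasible, then both satisfy Slater's condition and each has exactly one optimal solution. The two solutions are nondegenerate and strictly complementary.*

**Proof.** The map $\Phi(Z):=\Lambda(X(Z),Y(Z))$ is Lipschitz from $\mathbb R^m$ to $\mathbb R^m$. By Corollary 1, Lemma 3, and (F3), almost all $(B,C)$ satisfy

$$\Lambda(B,C)\notin N_0\cup\Phi(N).\tag{6}$$

Take such data, with both programs feasible. Corollary 1 gives the Slater conditions and a solution pair. For any solution pair $(X,Y)$, (1) gives $\Phi(Y-X)=\Lambda(B,C)$, so $Y-X\notin N$. Thus every solution pair is strictly complementary, and Lemma 4 applies. □

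**Corollary 2.** *Fix any $A\in\mathbb R^{m\times n}$. For almost all $(B,c)$, if* (P) *and* (D) *are both feasible, then the conclusions of Theorem 2 hold and the optimal $x$ is unique.*

**Proof.** If $\operatorname{rank}A<n$, then (D) is feasible only for $c$ in the null set $\operatorname{im}A^T$. Otherwise $X$ determines $x$, and we put $\mathcal L:=\operatorname{im}A$ and $C:=A(A^TA)^{-1}c$. Then $\Lambda(B,C)$ is a surjective linear function of $(B,c)$, so (6) holds for almost all $(B,c)$. □

## 5. Stability

We now let $A$ vary as well, and we assume $n\le m$ as in [5]. An instance $Q$ may be read either as $(A,B,c)$ or as $(A,B,C)$ with $c=A^TC$. The arguments are the same in both cases.

Let $\mathcal P^1$ be the set of instances for which both programs are feasible. It is a projection of a closed set, hence a countable union of compact sets, and so it is measurable. Let $\mathcal P_S\subset\mathcal P^1$ consist of the instances with $\operatorname{rank}A=n$ for which both programs satisfy Slater's condition. The following theorem contains [5, Theorem 7].

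**Theorem 3.** *For $n\le m$, the set $\mathcal P_S$ is open and is a generic subset of $\mathcal P^1$. Every instance in $\mathcal P_S$ has a solution pair, and the solution pairs are locally uniformly bounded on $\mathcal P_S$.*

**Proof.** Let $x^\circ,Y^\circ$ be Slater points of $\bar Q\in\mathcal P_S$. For $Q$ near $\bar Q$, the matrix $A$ has rank $n$, and the points

$$X_Q:=B-Ax^\circ,\qquad Y_Q:=Y^\circ+A(A^TA)^{-1}(c-A^TY^\circ)$$

satisfy the linear constraints and depend continuously on $Q$. So there is $\delta>0$ such that $X_Q+\mathcal B_\delta\subset\mathcal K$ and $Y_Q+\mathcal B_\delta\subset\mathcal K^*$ for all $Q$ near $\bar Q$. Hence $\mathcal P_S$ is open.

Solution pairs exist by (F2). Each solution pair $(X,Y)$ of such a $Q$ satisfies $\langle X-X_Q,Y-Y_Q\rangle=0$. This gives the local bound

$$\delta(\|X\|+\|Y\|)\le\langle X,Y_Q\rangle+\langle X_Q,Y\rangle=\langle X_Q,Y_Q\rangle.$$

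Almost every $A$ has rank $n$. For each such $A$, the corresponding section of the measurable set $\mathcal P^1\setminus\mathcal P_S$ is null by Theorem 2 or Corollary 2. Fubini's theorem completes the proof. □

**The semidefinite case:** Let $\mathcal K=\mathcal K^*=\mathcal S_k^+$ be the cone of positive semidefinite $k\times k$ matrices, so that $m=k(k+1)/2$. Here $\mathrm J^\triangle(X)$ consists of the positive semidefinite matrices with range contained in $\ker X$. Its relative interior consists of those with range equal to $\ker X$. Thus every complementary pair satisfies

$$\operatorname{rank}X+\operatorname{rank}Y\le k,\quad\text{with equality exactly when (2) holds.}\tag{7}$$

The next result is [5, Theorem 10], proved there with rank manifolds, Sard's theorem, and the implicit function theorem. We need only (7), Lemma 4, and a standard continuity argument for optimal solutions (compare Sekiguchi and Waki [12]).

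**Theorem 4.** *Let $\mathcal K=\mathcal S_k^+$ and $n\le m$. There is an open set $\mathcal P_{\rm reg}$, generic in $\mathcal P^1$, on which the optimal solutions exist and are unique, nondegenerate, and strictly complementary. On this set the solutions $x,X,Y$ depend continuously on $Q$, and the ranks of $X$ and $Y$ are locally constant.*

**Proof.** Let $\mathcal P_{\rm reg}$ consist of the instances in $\mathcal P_S$ all of whose solution pairs are strictly complementary. Lemma 4 gives uniqueness and nondegeneracy on this set.

Let $\bar Q\in\mathcal P_{\rm reg}$ have the solution pair $(\bar X,\bar Y)$. Take $Q_j\to\bar Q$ in $\mathcal P_S$, with arbitrary solution pairs $(X_j,Y_j)$. These pairs are bounded by Theorem 3, and so are the vectors $x_j=(A_j^TA_j)^{-1}A_j^T(B_j-X_j)$. Every limit point of the pairs is therefore a solution pair of $\bar Q$. By uniqueness, $(x_j,X_j,Y_j)\to(\bar x,\bar X,\bar Y)$.

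Rank is lower semicontinuous. So for $Q$ near $\bar Q$, every solution pair satisfies $\operatorname{rank}X\ge\operatorname{rank}\bar X$ and $\operatorname{rank}Y\ge\operatorname{rank}\bar Y$. The right-hand sides add up to $k$. By (7), both inequalities are equalities and the pair is strictly complementary. This proves that $\mathcal P_{\rm reg}$ is open, that the solutions are continuous, and that their ranks are locally constant.

In particular, $\mathcal P^1\setminus\mathcal P_{\rm reg}$ is measurable. It is null by Theorem 2 or Corollary 2 and Fubini's theorem, as in the preceding proof. □

**Remark 2.** The coordinates of $Y-C$ in any continuously varying basis of $\mathcal L^\perp$ are then continuous too. These are the variables $y$ of [5, Theorem 10]. The proof in [5] also gives smooth dependence on the data. That is not part of the statement there, and our argument does not establish it.

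## 6. Conclusion

Given basic convexity and conic duality, the genericity theorem for conic programs follows from two comparisons of volume. Scaling a convex set gives Slater's condition. Translating finitely many pieces of a compact set gives strict complementarity of all solution pairs, which forces uniqueness and nondegeneracy. For SDP, stability then follows from the semicontinuity of rank. We have not addressed the question, raised in [5], of the stability of these three properties for general cones.
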